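# Online Strategic Classification with Lotteries: Cube-Root Regret and the Special Role of Linear Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a principal who learns a halfspace under Massart noise from strategic agents and sees the labels of admitted agents only. Zhao, Mao and Liang [2025] obtain regret $\tilde O(\sqrt{dT})$ in dimension $d$ over $T$ cycles by offering two parallel classifiers to two successive agents. We ask what happens if such a pair is offered to a single agent as a lottery, drawn after he reports. In their model, where the manipulation cost is linear in distance, the minimax regret becomes $\Theta((\gamma d^2T)^{1/3})$ for a fixed noise level and large $T$. Here $\gamma$ is the maximum manipulation distance. An efficient algorithm attains this rate, and no nonlinear or randomized admission rule improves it. If the cost is any other convex function of distance, or any strictly concave one, the regret falls to $O((d+\ln T)\ln T)$. In contrast, a principal who discloses the realized classifier suffers regret $T^{1/2-o(1)}$ under every cost.

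## 1 Introduction

People who are subject to a classifier often adjust their features in order to pass it. A lender who expects this can raise the approval threshold until only creditworthy applicants find it worth reaching. The decisions are then accurate, but the data are poor. Borderline applicants report the same score as many safer ones, and rejected applicants never produce a repayment record. The lender thus loses sight of the cases that would help most in locating the true boundary.

Zhao et al. [2025] study this problem for halfspaces with Massart noise. To learn about a narrow band of borderline agents, they announce two parallel classifiers in consecutive cycles and subtract the resulting observations. This *pairwise contrastive inference* yields regret $\tilde O(\sqrt{dT})$. It recovers the band only in expectation, and never identifies an agent who belongs to it.

In this paper, we ask whether a pair of classifiers can make the borderline agents identify themselves. The principal announces two parallel thresholds and the probability of using each, and draws one after receiving the report. The agent then chooses between a cheap, uncertain admission and an expensive, certain one. Lotteries are of no use to a clairvoyant principal, who already attains the Bayes error without them. Any gain therefore comes from learning.

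Our contribution has three parts. First, under the linear cost of Zhao et al., we give an algorithm whose regret has leading term $(\gamma d^2T)^{1/3}$. Second, we prove that this term is optimal in $\gamma$, $d$ and $T$ among all admission rules, including nonlinear and nonmonotone ones. Third, we show that linear cost is exceptional: every other convex cost, and every strictly concave cost, allows polylogarithmic regret. The table gives the minimax rates for a fixed noise level and large $T$.

| Announcement | Linear cost | Other convex, or strictly concave, cost |
|---|---|---|
| Realized classifier | $T^{1/2+o(1)}$ | $T^{1/2+o(1)}$ |
| Lottery | $\Theta((\gamma d^2T)^{1/3})$ | $\Omega(d\ln T)$ and $O((d+\ln T)\ln T)$ |

The upper bound in the first row is due to Zhao et al. The other bounds are proved here.

### 1.1 Related Literature

**Online Strategic Classification** Following Hardt et al. [2016], linear classifiers have been learned online from strategic agents under full label feedback [e.g., Ahmadi et al., 2021]. Balcan and Beyhaghi [2025] obtain fast rates by querying the labels of rejected agents, which partial feedback forbids. Harris et al. [2023] treat partial feedback with linear rewards. The closest work, and the best earlier bound that we know for our data and feedback model, is that of Zhao et al. [2025].

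**Randomized Classifiers** Braverman and Garg [2020] show that committing to a lottery can improve the outcome when the population is known. Ahmadi et al. [2023] study such *fractional* classifiers online. On adversarial manipulation graphs, hiding the draw can force linear regret, whereas disclosing it permits sublinear regret. Hutton et al. [2026] accordingly study disclosed draws. In our setting the comparison is reversed. Sorting agents through a menu is classical in economics [Mussa and Rosen, 1978], as is sorting them through falsification costs [Maggi and Rodríguez-Clare, 1995]. We use these ideas for exploration.

**Learning Halfspaces with Noise** Our updates follow the localization method [Awasthi et al., 2017; Zhang et al., 2020]. The initialization comes from Zhao et al., as does the idea of projecting out the manipulated direction. Our lower bound borrows the geometry of transport rays from Monge's problem [Caffarelli et al., 2002].

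### 1.2 Notation

Throughout, $d\ge2$, $T\ge3$, and $\|\cdot\|$ is the Euclidean norm. We write $u_\pm=\max\{\pm u,0\}$. For a unit vector $w$, the *score* of $x$ is $\langle w,x\rangle$, and
$$h_w(x)=\mathbb I(\langle w,x\rangle\ge0),\qquad D(w,b)=\{x:0<\langle w,x\rangle<b\}.$$
In the upper bounds, the constants $C,a_0,\dots,a_4$ and those in $O(\cdot)$ depend only on the constants of Assumption 2.

## 2 Problem Setup

In cycle $t$, the principal announces an upper semicontinuous *rule* $p_t:\mathbb R^d\to[0,1]$, chosen using past observations and her own randomness. An agent $(x_t,y_t)$ arrives, reports $r_t$, and is admitted with probability $p_t(r_t)$. The principal observes $r_t$, and observes $y_t\in\{\pm1\}$ only upon admission.

A rule is *deterministic* if it takes values in $\{0,1\}$. Drawing a classifier at random and disclosing it counts as announcing a deterministic rule.

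**Distributional Assumptions** Agents are i.i.d. and satisfy the following conditions from Zhao et al.

**Assumption 1** (Massart noise). *For an unknown unit vector $w^\star$, the label is $\operatorname{sgn}\langle w^\star,x\rangle$, flipped with probability $\eta(x)\le\bar\eta<1/2$.* We write $\beta=1-2\bar\eta$.

**Assumption 2** (Regular features). *There are positive constants $R,L_1,L_2,U_1,U_2,\delta$ such that:*

1. *every one-dimensional projection of $x$ has density at most $U_1$, and at least $L_1$ on $[-R,R]$;*
2. *every two-dimensional projection has density at most $U_2e^{-\delta\|z\|}$ at $z$, and at least $L_2$ when $\|z\|\le R$.*

**Agent Feature Manipulation** Admission and rejection have utilities $+1$ and $-1$, and reporting $r$ costs $2c(\|r-x\|)$. The known function $c$ is continuous and strictly increasing, with $c(0)=0$ and $c(\gamma)=1$. The agent therefore reports
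$$r(x)\in\arg\max_r\ \{p(r)-c(\|r-x\|)\}.$$
We call this objective his *payoff*. Ties go to the largest admission probability, and remaining ties are resolved by a fixed Borel selection.

No agent moves farther than $\gamma$, so statements about the shape of $c$ refer to $[0,\gamma]$. The *linear cost* $c(s)=s/\gamma$ is that of Zhao et al. Under a deterministic rule, an agent moves to a nearest admitted point if one lies within distance $\gamma$, whatever the shape of $c$.

**Principal's Regret** The classifier $\mathbb I(\langle w^\star,r\rangle\ge\gamma)$ admits exactly the agents with $h_{w^\star}(x)=1$. It attains the Bayes error $\mathrm{Err}^\star$, so it is optimal among all rules. Let $\mathrm{Err}(p)$ be the misclassification probability under $p$, and define
$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(\mathrm{Err}(p_t)-\mathrm{Err}^\star\big),\qquad \mathrm{dis}(p,w)=\mathbb E\,|p(r(x))-h_w(x)|.$$
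The excess error equals $\mathbb E[(1-2\eta(x))\,|p(r(x))-h_{w^\star}(x)|]$. Hence
$$\beta\,\mathrm{dis}(p,w^\star)\le\mathrm{Err}(p)-\mathrm{Err}^\star\le\mathrm{dis}(p,w^\star).\tag{1}$$

## 3 The Algorithm

### 3.1 Overview of the Algorithm

The algorithm first finds a vector at an acute angle to $w^\star$. It then halves its error in each of $K$ batches, and finally commits. It stops when $T$ cycles have elapsed.

**Algorithm 1: Main Algorithm**

1. Compute $w_0$ as in Section 3.2.
2. For $k=0,\dots,K-1$, obtain $w_{k+1}$ from Algorithm 2 with inputs $w_k$, $\epsilon_k=\sqrt2\cdot2^{-k}$ and $N_k=d+K-k$.
3. Announce $\mathbb I(\langle w_K,r\rangle\ge\gamma)$ in all remaining cycles.

For the linear cost, set $X=\beta^2(T^2/(\gamma d^2))^{1/3}$ and $K=\lfloor\log_2\min\{T,X\}\rfloor_+$. For the other costs, set $K=\lfloor\log_2T\rfloor$.

### 3.2 Initialization

Alternate the classifiers $\mathbb I(\langle e_1,r\rangle\ge0)$ and $\mathbb I(\langle e_1,r\rangle\le0)$ for $\lceil a_0\beta^{-2}\ln T\rceil$ pairs of cycles. Sum $yr$ over the reports strictly inside the admitted halfspace, and normalize the sum to obtain $w_0$. If the sum is zero, take $w_0=e_1$.

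**Proposition 1.** *For a suitable $a_0$, we have $\|w_0-w^\star\|\le\sqrt2$ with probability at least $1-1/T$.*

### 3.3 Probing a Band with a Lottery

We use lotteries over two parallel classifiers,
$$p(r)=q\,\mathbb I(\langle w,r\rangle\ge\sigma)+(1-q)\,\mathbb I(\langle w,r\rangle\ge\tau),\qquad\sigma\le\tau.$$
A *probe* is such a lottery together with a set of *flagged* reported scores. We want to flag the agents in $D(w,b)$ while keeping $\mathrm{dis}(p,w)$ within a budget of order $\epsilon\ge b$. To this end, we make an agent of true score $b$ indifferent between the two thresholds:
$$c(\tau-b)-c((\sigma-b)_+)=1-q.\tag{2}$$

| Cost | $\sigma$ | $q$ | $\tau$ | Flagged scores |
|---|---|---|---|---|
| Linear | $0$ | $\min\{1/2,\sqrt{\epsilon/\gamma}\}$ | from (2) | $(0,b)$ |
| Convex, not linear | fixed in $(0,\gamma)$ | $c(\sigma)$ | from (2) | $\{\sigma\}$ |
| Strictly concave | just below $\gamma$ | from (2) | $\gamma$ | $\{\tau\}$ |

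**Linear Cost** Agents in the band stay where they are and take their chance $q$. An agent of negative score games the lower threshold only if he is within $q\gamma$ of it, and he then succeeds with probability $q$. Gaming thus causes error $O(\gamma q^2)$. Disclosing the draw would cause error of order $\gamma q$ for the same labels. This difference produces the cube root.

**Nonlinear Costs** Borderline agents travel farthest, so their marginal cost differs from that of safer agents. Under a convex cost they alone stop at the lower threshold. Under a concave cost they are almost alone in continuing to the upper one. In both cases a constant fraction of their labels is observed.

**Proposition 2.** *Let $c$ be convex or strictly concave. There is a constant $\kappa\ge4$, depending only on $c$, such that for every unit $w$ and $0<b\le\epsilon$ some probe has the following properties.*

1. *$\mathrm{dis}(p,w)\le(1+U_1)\kappa\epsilon$.*
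2. *Every agent in $D(w,b)$ is flagged. The probability that an agent lies outside $D(w,b)$ and is flagged is at most $T^{-2}$.*
3. *All agents in $D(w,b)$ are admitted with the same probability $q_D$. It satisfies $1/q_D\le2+\sqrt{\gamma/\epsilon}$ for the linear cost, and $1/q_D\le\kappa$ otherwise.*

*One may take $\kappa=4$ if $c$ is linear, strictly convex or strictly concave.*

### 3.4 Batched Enhancement

**Algorithm 2: Batched Enhancement**

*Input:* a unit vector $\bar w$, a radius $\epsilon\le\sqrt2$, and $N\ge d$.

Set $w=\bar w$, $b=a_1\beta\epsilon$ and $\alpha=a_2\beta\epsilon/N$. Repeat the following $n=\lceil a_3N/\beta^2\rceil$ times, then return $w$.

1. Announce the probe for $(w,b,\epsilon)$ until a flagged agent is admitted. Let $(r,y)$ be his report and label.
2. Set $z=r-\langle w,r\rangle w$ and $g=(y-\beta)\,z\,\mathbb I(\|z\|\le a_4\sqrt d)$.
3. Set $w'=(w+\alpha g)/\|w+\alpha g\|$. If $\|w'-\bar w\|\le3\epsilon$, replace $w$ by $w'$.

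Agents move only along $w$, so $z=x-\langle w,x\rangle w$ is unaffected by manipulation.

**Proposition 3.** *Suppose that $\|\bar w-w^\star\|\le\epsilon$ and that exactly the agents in the current band are flagged. For suitable $a_1,\dots,a_4$, the output is within $\epsilon/2$ of $w^\star$ with probability at least $1-7e^{-N}$.*

## 4 Regret Guarantees

Algorithm 1 computes $(\sigma,\tau,q)$ once per batch and otherwise uses $O(d)$ operations per cycle.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) For the linear cost, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Reg}(T)]=O\!\left(\frac{(d+\ln T)\ln T}{\beta^3}+\frac{(\gamma d^2T)^{1/3}}{\beta^2}\right).$$

*(b) For every other convex cost and every strictly concave cost, it satisfies*
$$\mathbb E[\mathrm{Reg}(T)]=O\!\left(\frac{\kappa^2(d+\ln T)\ln T}{\beta^3}\right).$$

For the lower bounds, let $x\sim N(0,I_d)$, which satisfies Assumption 2 with absolute constants, and let $\eta(x)\equiv\bar\eta\in(0,1/2)$. Write $\mathfrak R_T=\inf\sup_{w^\star}\mathbb E[\mathrm{Reg}(T)]$, where the infimum is over all algorithms. Write $\mathfrak R_T^{\det}$ for the same quantity over algorithms that announce deterministic rules.

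**Theorem 2.** *Fix $d$, $\gamma$ and $\bar\eta$.*

*(a) For the linear cost and all sufficiently large $T$,*
$$\mathfrak R_T\ge\frac1{5000}\left(\frac{\bar\eta^2\,\gamma d^2T}{\beta}\right)^{1/3}.$$

*(b) For every cost, $\mathfrak R_T^{\det}\ge T^{1/2-o(1)}$.*

*(c) For every cost and $T>d$, $\mathfrak R_T\ge\beta(d-1)\ln(T/d)/(8\pi e)$.*

In particular, for the power costs $c(s)=(s/\gamma)^a$, the exponent of $T$ in the minimax regret is $1/3$ at $a=1$ and zero for every other $a>0$.

Part (c) follows from a standard counting argument. Parts (a) and (b) rest on the next inequality, which bounds the information that a rule can collect in terms of the errors it makes.

**Proposition 4.** *Let the features be standard Gaussian and the cost linear. There is a function $\Lambda(\epsilon)=\epsilon^{-o(1)}$, depending only on $d$ and $\gamma$, such that the following holds for all sufficiently small $\epsilon$. Let $w,w'$ be unit vectors at angle at most $\arctan\epsilon$, and let $W=\{h_w\ne h_{w'}\}$. Every rule $p$, with $r=r(x)$ and $\rho=\mathrm{dis}(p,w)$, satisfies*
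$$\mathbb E\big[p(r)\,\mathbb P(x\in W\mid r)^2\big]\le6\epsilon\sqrt{\rho/\gamma}+\Lambda(\epsilon)\,\epsilon(\epsilon+\rho).$$
*If $p$ is deterministic, the first term can be omitted.*

The proof splits an agent's admission probability into his payoff and the cost he pays. A positive payoff at the boundary also attracts negative agents, which gives the first term. An agent who pays to move transversally to the boundary is pooled with everyone along his path, which dilutes his label. An agent who pays to move almost parallel to the boundary forces a whole ball of errors nearby.

## 5 Concluding Remarks

A lottery over two thresholds makes borderline agents identify themselves. This lowers the regret from $\sqrt T$ to $T^{1/3}$ under linear cost, and to a polylogarithm under the other costs considered here.

The results have several limitations. First, the principal must know $c$ and be able to commit to a lottery. Second, agents best respond exactly. The incentives behind Theorem 1(b) weaken as $c$ approaches linearity, and Theorem 2(a) assumes that the principal cannot dictate how ties are broken. Third, Theorem 2(a) is asymptotic in $T$, and our bounds do not match in $\bar\eta$. Approximate best responses and costs outside our classes remain open.

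# A Technical Appendices

## A.1 Technical Lemmas

We use a standard property of subexponential variables [Vershynin, 2018, Section 2.7]. If $\mathbb Ee^{|Y|/A}\le A'$, then some $B$ depending only on $A$ and $A'$ satisfies
$$\ln\mathbb Ee^{\lambda(Y-\mathbb EY)}\le B^2\lambda^2\qquad\text{for }|\lambda|\le1/B.\tag{3}$$

**Lemma 1** (Gradient). *There are positive constants $a_4,m,B$, depending only on Assumption 2, with the following property. Let $\Delta=\|w-w^\star\|\le\sqrt3$ and $b\le R/2$. Draw $(x,y)$ conditionally on $x\in D(w,b)$, and put $Z=\langle w^\star,g\rangle$ with $g$ as in Algorithm 2. Then*
$$\mathbb EZ\ge m\beta\Delta-4b,\qquad\ln\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le(B\Delta\lambda)^2\quad\text{if }B\Delta|\lambda|\le1.$$

*Proof.* The band has probability between $L_1b$ and $U_1b$. So for any unit $v\perp w$, the conditional density of $\langle v,x\rangle$ at $u$ is at most $(U_2/L_1)e^{-\delta|u|}$, and is at least $L_2/U_1$ for $|u|\le R/2$. In particular, $\mathbb E\|z\|^2\le Cd$. Put $p_0=L_2R/(4U_1)$. By Markov's inequality we can choose $a_4$ with $\mathbb P(\|z\|>a_4\sqrt d)\le p_0/2$.

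Write $w^\star=w\cos\theta+v\sin\theta$, with $v\perp w$ a unit vector and $\theta\in[0,\pi]$. Then $\Delta/2\le\sin\theta\le\Delta$ and $\langle w^\star,z\rangle=\langle v,x\rangle\sin\theta$.

The function $\chi(x)=\mathbb E[y-\beta\mid x]$ satisfies $|\chi|\le2$. It is nonnegative where $\langle w^\star,x\rangle\ge0$ and at most $-2\beta$ elsewhere. Thus $\chi(x)\langle w^\star,x\rangle\ge2\beta\langle w^\star,x\rangle_-$. Since $\|x-z\|\le b$,
$$\chi(x)\langle w^\star,z\rangle\ge2\beta\langle w^\star,z\rangle_--4b.$$
With probability at least $p_0/2$, both $\langle v,x\rangle\in[-R/2,-R/4]$ and $\|z\|\le a_4\sqrt d$ hold. This gives the first claim with $m=Rp_0/8$. The second follows from $|Z|\le2\Delta|\langle v,x\rangle|$ and (3). ∎

For the rest of this subsection, fix a rule $p$ and let the cost be linear. Define
$$V(x)=\max_r\{\gamma p(r)-\|r-x\|\},\qquad s(x)=\|r(x)-x\|,$$
and let $v(x)=(r(x)-x)/s(x)$ when $s(x)>0$. The envelope $V$, which also appears in Braverman and Garg [2020], is nonnegative and 1-Lipschitz. Moreover,
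$$\gamma\,p(r(x))=V(x)+s(x)\le\gamma.\tag{4}$$
Subscripts on points denote coordinates here and in the proof of Proposition 4.

**Lemma 2** (Pooling). *If $z$ lies on the segment from $x$ to $r(x)$, then $r(z)=r(x)$ and $V(z)=V(x)+\|z-x\|$.*

*Proof.* Assume $z\ne x$. Reporting $r(x)$ from $z$ has value $V(x)+\|z-x\|$, which is optimal because $V$ is 1-Lipschitz. If $r'$ is also optimal for $z$, then
$$V(x)\ge\gamma p(r')-\|r'-x\|\ge\gamma p(r')-\|r'-z\|-\|z-x\|=V(x).$$
So $r'$ is optimal for $x$ and lies on the ray from $x$ through $z$. Distinct optimal reports on that ray have distinct admission probabilities, and $r(x)$ has the largest. ∎

This lemma is the only use of the tie-breaking rule. It also holds if ties go to the shortest move.

Let $\mu$ and $\varphi$ be the standard Gaussian measure and density. Fix $M>0$ and $0<H<\gamma$, and put
$$\Omega=\{x:|x_1|\le H,\ \|x\|\le M\},\qquad\Gamma=e^{4\gamma M+8\gamma^2}.$$
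Then
$$\varphi(x)\le\Gamma\varphi(z)\qquad\text{whenever }x\in\Omega\text{ and }\|z-x\|\le4\gamma.\tag{5}$$
Call $x\in\Omega$ *steep* if $s(x)>0$ and $|v_1(x)|>1/100$. Call it *flat* if $s(x)\ge100H$ and $|v_1(x)|\le1/100$. Below, $C_d$ denotes constants depending only on $d$.

**Lemma 3** (Steep moves are diluted). *For every Borel set $S$ of steep points, almost surely*
$$\mathbb E[s\,\mathbb I_S\mid r]\le C_d\Gamma H\ln(1+4\gamma/H).$$

*Proof.* Fix a Borel set $A$ of reports and $\ell>0$. Let $E_\ell=\{x\in S:s(x)\ge\ell,\ r(x)\in A\}$. Take $x,x'\in E_\ell$ with directions $v,v'$. Lemma 2 and the Lipschitz property give
$$\|x+\ell v-x'\|+\|x'+\ell v'-x\|\ge\big(V(x)+\ell-V(x')\big)+\big(V(x')+\ell-V(x)\big)=2\ell.$$
The squares of the two norms therefore sum to at least $2\ell^2$. Expanding them yields $\langle v-v',x-x'\rangle\ge-\|x-x'\|^2/\ell$.

Consequently, for $0\le u\le\ell/2$, the Borel map $F_u(x)=x+uv(x)$ is injective on $E_\ell$ and has a 2-Lipschitz inverse. That inverse enlarges Lebesgue measure by at most $2^d$, so (5) gives
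$$\mu(E_\ell)\le2^d\,\Gamma\,\mu(F_uE_\ell).$$
By Lemma 2, $F_uE_\ell\subseteq r^{-1}(A)$.

Let $u$ range over the multiples of $200H$ in $[0,\ell/2]$. There are at least $\ell/(400H)$ of them, and the sets $F_uE_\ell$ are disjoint. Indeed, suppose $F_ux=F_{u'}x'=z$ with $u\ne u'$. Lemma 2 gives $v(x)=v(z)=v(x')$. Hence $|x_1-x_1'|>|u-u'|/100\ge2H$, which is impossible in $\Omega$. It follows that
$$\mu(E_\ell)\le\min\{1,\ 400\cdot2^d\Gamma H/\ell\}\ \mu(r^{-1}(A)).$$
Integrating over $\ell\in(0,\gamma]$ bounds $\mathbb E[s\,\mathbb I_S\,\mathbb I(r\in A)]$ by $C_d\Gamma H\ln(1+4\gamma/H)\,\mathbb P(r\in A)$. Since $A$ is arbitrary, the claim follows. ∎

**Lemma 4** (Flat moves cause errors). *With $\rho=\mathrm{dis}(p,e_1)$,*
$$\mathbb E[s(x)\,\mathbb I(x\text{ is flat})]\le C_d\Gamma H\rho\ln(1+4\gamma/H).$$

*Proof.* Let $f(z)=|p(r(z))-\mathbb I(z_1\ge0)|$, so that $\rho=\int f\,d\mu$. Fix a flat $x$ with report $r$ and $s=s(x)$. We claim that for some $\ell\in[s,\gamma]$, there is a ball of radius $\ell/50$, lying within distance $4\ell$ of $x$, on which $f\ge1/32$.

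Flatness gives $|r_1|\le0.02s$. Let $\mathcal B$ be the open ball of radius $0.02s$ centered at $r+0.04s\,e_1$. Every $z\in\mathcal B$ satisfies $0<z_1<0.08s$ and $\|z-r\|<0.06s$. If $p(r(z))\le1/2$ throughout $\mathcal B$, the claim holds with $\ell=s$.

Otherwise, choose $z\in\mathcal B$ whose report $r'$ has $L:=\gamma p(r')>\gamma/2$, and put $s'=\|r'-z\|$. Each of $x$ and $z$ could copy the other's report, so
$$L-s'=V(z)\ge V(x)+0.94s,\qquad V(x)\ge L-\|r'-x\|.$$
These inequalities and $V(x)\ge0$ imply
$$L\ge s'+0.94s,\qquad\|r'-x\|\ge s'+0.94s.\tag{6}$$
Put $u=r'-z$ and $a=z-x$, so that $\|a\|\le1.06s$ and $|a_1|\le0.09s$. Squaring the second inequality in (6) gives $\langle u,a\rangle\ge0.94ss'-0.12s^2$.

If $s'>s$, then $\langle u,a\rangle\ge0.82ss'$. The component of $u$ orthogonal to $e_1$ then has norm at least $(0.73/1.06)s'\ge2s'/3$, so $u_1\le3s'/4$. If $s'\le s$, then $u_1\le s'\le3s'/4+s/4$. In either case, (6) yields
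$$r_1'=z_1+u_1\le\tfrac34s'+0.33s\le\tfrac34L.$$

Consider the ball of radius $L/16$ centered at $r'-\frac78Le_1$. Its points have negative first coordinate and lie within $15L/16$ of $r'$. On this ball $V\ge L/16$, so $f\ge1/32$ by (4). The ball lies within $1.06s+s'+L\le4\gamma$ of $x$. The claim therefore holds with $\ell=\gamma$.

Since $H\le s\le\ell$, the claim implies that every flat $x$ satisfies
$$s(x)\le C_d\int_{\|z-x\|\le4\gamma}f(z)\,(H+\|z-x\|)^{1-d}\,dz.$$
Multiply by $\varphi(x)$, integrate over flat $x$, apply (5), and exchange the integrals. For each $z$, the integral of the kernel over $|x_1|\le H$ is at most
$$2H\int_{\{u\in\mathbb R^{d-1}:\ \|u\|\le4\gamma\}}(H+\|u\|)^{1-d}\,du\le C_dH\ln(1+4\gamma/H).$$
The remaining integral is $\int f\varphi=\rho$. ∎

## A.2 Proofs for Section 3

**Proof of Proposition 1.** Reports strictly inside the admitted halfspace are truthful. The inner product of the sum with $w^\star$ is therefore a sum of independent terms, each satisfying (3) by Assumption 2. Each pair of cycles contributes mean
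$$\mathbb E[y\langle w^\star,x\rangle]\ge\beta\,\mathbb E|\langle w^\star,x\rangle|\ge\beta L_1R^2.$$
After $n$ pairs, the inner product is nonpositive with probability at most $\exp(-\lambda n\beta L_1R^2+2nB^2\lambda^2)$, for any $0<\lambda\le1/B$. Taking $\lambda$ to be a small constant times $\beta$, and $a_0$ large, makes this at most $1/T$. ∎

**Proof of Proposition 2.** An agent of true score $u\ge\tau$ stays and is admitted. An agent of score $u<\tau$ either stays or moves along $w$ to a threshold. Call the reported score $\max\{u,\sigma\}$ his *lower option* and $\tau$ his *upper option*. Put
$$\psi(u)=c(\tau-u)-c((\sigma-u)_+).$$
By (2), the payoff of the upper option minus that of the lower option is $\psi(b)-\psi(u)$. Indifference will occur at only finitely many scores, which have probability zero.

*Linear cost.* Here $\sigma=0$ and $\psi(u)=(\tau-u_+)/\gamma$, so the upper option is preferred exactly when $u>b$. The responses are as follows:

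- Agents with $u<-q\gamma$ stay and are rejected.
- Agents with $-q\gamma<u\le0$ report score $0$ and are admitted with probability $q$.
- Agents with $0<u<b$ stay and are admitted with probability $q$.
- Agents with $u>b$ report score at least $\tau$ and are admitted.

Exactly the band is flagged, $q_D=q$, and $\mathrm{dis}(p,w)\le U_1(\gamma q^2+b)\le2U_1\epsilon$.

*Convex cost that is not linear.* Choose $0<\sigma<\gamma'<\gamma$ such that $c$ is not affine on $[\sigma,\gamma']$. Choose $b_0\in(0,\sigma)$ with $c(\sigma)-c(\sigma-b_0)\le1-c(\gamma')$. For $b\le b_0$ and $q=c(\sigma)$, equation (2) gives $\gamma'\le\tau-b<\gamma$. Thus $c$ is not affine on $[\sigma-b,\tau-b]\subset(0,\gamma)$. If $c$ is strictly convex, this last conclusion also holds for $\sigma=c^{-1}(1/2)\ge\gamma/2$ and $b_0=\gamma/4$, and we use those values.

By convexity, $\psi$ is nonincreasing on $[\tau-\gamma,\tau]$, an interval with $b$ in its interior. Suppose that $\psi$ were constant on an interval with endpoint $b$. Then $c'(\tau-u)=c'(\sigma-u)$ for a sequence of points $u\to b$. This would make $c$ affine on $[\sigma-b,\tau-b]$, a contradiction.

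Agents below $\tau-\gamma$ never take the upper option, so it is preferred exactly when $u>b$. The lower option has positive payoff exactly when $u>0$. Hence agents with $u<0$ are rejected, those in $(0,b)$ report $\sigma$, and those above $b$ report at least $\tau$. We obtain $q_D=q$ and $\mathrm{dis}(p,w)\le U_1b$.

*Strictly concave cost.* Let $b\le b_0=\gamma/4$, $\tau=\gamma$ and $\sigma=\gamma-\xi$. Choose $\xi\in(0,\gamma/2)$ so small that $U_1\xi\le T^{-2}$ and that (2) gives $1-q\le b$. Now $\psi$ is strictly increasing on $[0,\sigma]$, and the upper option has positive payoff exactly when $u>0$.

At $u=0$ the lower option is worse than the upper one, whose payoff is zero. So all agents with $u<0$ stay and are rejected. Agents in $(0,b)$ report $\tau$, and agents in $(b,\sigma]$ report $\sigma$. Any other flagged agent has $u\in(\sigma,\gamma]$, an event of probability at most $T^{-2}$. Every agent with $u>0$ is admitted with probability at least $q$. Hence $q_D=1$ and $\mathrm{dis}(p,w)\le b$.

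*Wide bands.* In the last two cases, if $b>b_0$, take $\sigma=\tau=0$ and flag the scores in $(0,b)$. Exactly the band is flagged, $q_D=1$, and $\mathrm{dis}(p,w)\le U_1\gamma\le U_1(\gamma/b_0)b$.

The proposition follows with $\kappa=\max\{4,\gamma/b_0,1/c(\sigma)\}$ for convex costs that are not linear, and $\kappa=4$ otherwise. ∎

**Proof of Proposition 3.** All agents in the band have the same admission probability, so each update uses a sample distributed as in Lemma 1. Let $\Phi_i$ be the value of $\|w-w^\star\|^2/\epsilon^2$ after $i$ iterations. Let $\zeta$ be the first index with $\Phi_i>3/2$. Choose $a_1,a_2>0$ so small that
$$a_1\le\min\{1,\ R/4,\ m/64\},\qquad(32a_4^2+1024B^2)\,a_2\le m,\qquad a_2\max\{32B,4a_4,2m\}\le1.$$
Put $\lambda=8N$, $\nu=2a_2m\beta^2\le1$ and $a_3=4/(a_2m)$. Then $n=\lceil\lambda/\nu\rceil$.

Suppose $i<\zeta$. Since $g\perp w$, normalization is projection onto the unit ball, so $\|w'-w^\star\|\le\|w+\alpha g-w^\star\|$. As $\alpha\|g\|\le\epsilon/2$, we have $\|w'-\bar w\|\le3\epsilon$, and the update is kept. Expanding the square gives
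$$\lambda(\Phi_{i+1}-\Phi_i)\le-16a_2\beta Z/\epsilon+32a_2^2a_4^2\beta^2.$$
Let $\mathbb E_i$ denote expectation given the first $i$ iterations. Lemma 1 yields
$$\ln\mathbb E_ie^{\lambda(\Phi_{i+1}-\Phi_i)}\le a_2\beta^2\Big(-16m\sqrt{\Phi_i}+64a_1+(32a_4^2+1024B^2)a_2\Big)\le\nu\big(1-8\sqrt{\Phi_i}\big).$$
The right side is always at most $\nu$, and is at most $-\nu$ when $\Phi_i\ge1/8$. Thus $G_i=e^{\lambda\Phi_i}$ satisfies
$$\mathbb E_iG_{i+1}\le e^{-\nu}G_i+(e^\nu-e^{-\nu})e^{\lambda/8}\qquad\text{on }\{i<\zeta\}.$$

Summing increments, and using $e^\nu-e^{-\nu}\le3\nu$ and $\lambda\ge16$, gives
$$\mathbb EG_{\min\{\zeta,n\}}\le e^\lambda+3(\lambda+1)e^{\lambda/8}\le2e^\lambda.$$
Hence $\mathbb P(\zeta\le n)\le2e^{-\lambda/2}$. Iterating the same recursion gives
$$\mathbb E[G_n\mathbb I(\zeta\ge n)]\le e^{\lambda-\nu n}+(e^\nu+1)e^{\lambda/8}\le5e^{\lambda/8}.$$
Therefore $\mathbb P(\Phi_n>1/4)\le2e^{-\lambda/2}+5e^{-\lambda/8}\le7e^{-N}$. ∎

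## A.3 Proofs for Section 4

**Proof of Theorem 1.** Consider an ideal run that flags exactly the band and completes all batches, continuing past cycle $T$ if necessary. By Proposition 2, it agrees with the actual run through cycle $T$ with probability at least $1-1/T$. By Proposition 1, at an additive cost of $2$ in regret, we may analyze the ideal run given $\|w_0-w^\star\|\le\epsilon_0$.

Let $J$ be the first $k<K$ with $\|w_{k+1}-w^\star\|>\epsilon_{k+1}$, and let $J=K$ if there is none. Proposition 3 gives
$$\mathbb E\epsilon_J\le\epsilon_K+\sum_{k<K}7e^{-(K-k)}\epsilon_k\le C2^{-K}.$$
In batch $k$, the iterate stays within $3\epsilon_k$ of $w_k$. Hence every vector used in batch $k$, or in the final stage $k=K$, is within $7\max\{\epsilon_k,\epsilon_J\}$ of $w^\star$.

Integrating the planar density bound over two sectors gives $\mathbb P(h_w\ne h_{w^\star})\le C\|w-w^\star\|$. By (1) and Proposition 2, each cycle of batch $k$ therefore costs at most $C(\kappa\epsilon_k+\epsilon_J)$. Each cycle of the final stage costs at most $C\epsilon_J$.

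Let $q_k$ be the value of $q_D$ in batch $k$. Each cycle of that batch yields a sample with probability at least $L_1a_1\beta\epsilon_kq_k$, so its expected length is at most $CN_k/(\beta^3\epsilon_kq_k)$. Consequently,
$$\mathbb E[\mathrm{Reg}(T)]\le\frac{C\ln T}{\beta^2}+\frac{C\kappa}{\beta^3}\sum_{k<K}\frac{d+K-k}{q_k}+CT2^{-K}.$$

For (b), use $1/q_k\le\kappa$ and $K=\lfloor\log_2T\rfloor$.

For (a), use $1/q_k\le2+\sqrt{\gamma2^k}$. The sum is empty if $K=0$. Otherwise $2^K\le\min\{T,X\}$, and the sum is at most $C(d+\ln T)\ln T+Cd\sqrt{\gamma X}$. In both cases $T2^{-K}\le2+2T/X$. Finally,
$$\beta^{-3}d\sqrt{\gamma X}=T/X=\beta^{-2}(\gamma d^2T)^{1/3}.\qquad∎$$

**Proof of Proposition 4.** Rotate so that $w=e_1$ and $w'\in\mathrm{span}(e_1,e_2)$. Then $W\subseteq\{|x_1|\le\epsilon|x_2|\}$ and $\mu(W)\le\epsilon$. Set
$$M=\sqrt d+2\sqrt{\ln(1/\epsilon)},\qquad H=\epsilon M.$$
Gaussian concentration gives $\mathbb P(\|x\|>M)\le\epsilon^2$, and $W\cap\{\|x\|\le M\}\subseteq\Omega$. For small $\epsilon$ we have $H<\gamma$. The quantities $M$, $\Gamma$ and $\ln(1+4\gamma/H)$ are all $\epsilon^{-o(1)}$. We write $\Lambda$ for any such factor depending only on $d,\gamma,\epsilon$.

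Let $I$ be the expectation to be bounded, and let $S$ be the set of steep points of $W$. Since probabilities are at most one,
$$\mathbb P(W\mid r)^2\le\mathbb P(S\mid r)^2+2\,\mathbb P(W\setminus S\mid r).$$
Multiplying by $\gamma p(r)$ and using (4), we get
$$\begin{aligned}\gamma I&\le\mathbb E\big[(V+s)\,\mathbb I_S\,\mathbb P(S\mid r)\big]+2\,\mathbb E\big[(V+s)\,\mathbb I_{W\setminus S}\big]\\&\le2\,\mathbb E[V\mathbb I_W]+\mathbb E\big[\mathbb E[s\,\mathbb I_S\mid r]\,\mathbb P(S\mid r)\big]+2\,\mathbb E[s\,\mathbb I_{W\setminus S}].\end{aligned}$$
By Lemma 3, the middle term is at most $\Lambda\epsilon^2$. A point of $W\setminus S$ has $\|x\|>M$, or has $s<100H$, or is flat. These cases contribute at most $\gamma\epsilon^2$, $100H\epsilon$ and, by Lemma 4, $\Lambda\epsilon\rho$ to the last expectation. Hence
$$\gamma I\le2\,\mathbb E[V\mathbb I_W]+\Lambda\epsilon(\epsilon+\rho).\tag{7}$$

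Let $V_0=V(0,x_2,\dots,x_d)\in[0,\gamma]$. Given $(x_2,\dots,x_d)$, the event $W$ has probability at most $\epsilon|x_2|$, and on it $V\le V_0+\epsilon|x_2|$. Thus
$$\mathbb E[V\mathbb I_W]\le\epsilon\,\mathbb E[V_0|x_2|]+\epsilon^2.\tag{8}$$

By (4), an agent with $x_1=-u<0$ is admitted with probability at least $(V_0-u)/\gamma$. The standard normal density exceeds $2/9$ on $[-1,0]$, so
$$\gamma\rho\ge\frac29\,\mathbb E\int_0^{\min\{V_0,1\}}(V_0-u)\,du\ge\frac19\,\mathbb E\big[V_0\min\{V_0,1\}\big].$$
Split $\mathbb E[V_0|x_2|]$ over the events $\{V_0\le1\}$, $\{V_0>1,\ |x_2|\le M\}$ and $\{V_0>1,\ |x_2|>M\}$. Applying Cauchy–Schwarz on the first and third gives
$$\mathbb E[V_0|x_2|]\le3\sqrt{\gamma\rho}+9M\gamma\rho+\gamma\epsilon.$$
Together with (7) and (8), this proves the inequality.

If $p$ is deterministic, every agent with $V>0$ is admitted surely. Then $\rho\ge\frac29\mathbb E\min\{V_0,1\}$, so $\mathbb EV_0\le5(1+\gamma)\rho$. In this case $\mathbb E[V_0|x_2|]\le5M(1+\gamma)\rho+\gamma\epsilon$, and the square-root term disappears. ∎

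**Proof of Theorem 2.** *Parts (a) and (b).* Responses to deterministic rules do not depend on the shape of $c$, so we may assume the linear cost in both parts.

Take a maximal $(\epsilon/9)$-separated subset of the ball of radius $4\epsilon/9$ in $\mathbb R^{d-1}$, and lift it by $u\mapsto(\sqrt{1-\|u\|^2},u)$. For small $\epsilon$, this gives a set $\mathcal P$ of at least $4^{d-1}$ unit vectors with pairwise angles in $[\epsilon/9,\arctan\epsilon]$.

Fix an algorithm. Let $\mathbb P_w$ be the law of its transcript, including its internal randomness, when $w^\star=w$. Put $\bar\rho_w=T^{-1}\sum_t\mathrm{dis}(p_t,w)$, and suppose that
$$\mathbb E_w\bar\rho_w\le\epsilon/(72\pi)\qquad\text{for every }w\in\mathcal P.\tag{9}$$
Under the Gaussian measure, two halfspaces at angle $\theta$ disagree with probability $\theta/\pi$. Hence $\bar\rho_w+\bar\rho_{w'}\ge\epsilon/(9\pi)$ for distinct $w,w'\in\mathcal P$. By Markov's inequality, the estimator $\arg\min_{w\in\mathcal P}\bar\rho_w$ errs with probability at most $1/4$. Fano's inequality then gives
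$$\max_{w,w'\in\mathcal P}\mathrm{KL}(\mathbb P_w\|\mathbb P_{w'})\ge\tfrac34\ln|\mathcal P|-\ln2\ge d/6.$$

Given the rule, the law of the report and the admission decision does not depend on $w^\star$. Given also the report, the probabilities of $y=1$ under $w$ and $w'$ lie in $[\bar\eta,1-\bar\eta]$ and differ by at most $\beta\,\mathbb P(W\mid r)$. The divergence between these label distributions is at most $(2\beta^2/\bar\eta)\,\mathbb P(W\mid r)^2$, and the label is seen with probability $p_t(r)$. The chain rule, Proposition 4, Jensen's inequality and (9) now yield
$$\frac d6\le\frac{2\beta^2T}{\bar\eta}\left(\frac{6\epsilon^{3/2}}{\sqrt\gamma}+2\Lambda(\epsilon)\epsilon^2\right).\tag{10}$$

For (a), take $\epsilon=\big(\bar\eta d\sqrt\gamma/(100\beta^2T)\big)^{2/3}$. The right side of (10) tends to $0.12d<d/6$. So for all sufficiently large $T$, (9) fails for every algorithm. By (1), $\mathfrak R_T\ge\beta T\epsilon/(72\pi)$, and the claim follows from $72\pi\cdot100^{2/3}<5000$.

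For (b), the first term in (10) is absent. Take $\epsilon=T^{-1/2-a}$ for any fixed $a>0$. The right side tends to zero, so $\mathfrak R_T^{\det}\ge\beta T^{1/2-a}/(72\pi)$ for all large $T$.

*Part (c).* Draw $w^\star$ uniformly from the sphere and fix $t\ge d$. Condition on the first $t$ true features, the label flips, and all coins of the principal. These are independent of $w^\star$. The rule $p_{t+1}$ is then a function of the pattern $(h_{w^\star}(x_i))_{i\le t}$. By Cover [1965], the number of such patterns is at most
$$2\sum_{j<d}\binom{t-1}{j}\le2\left(\frac{et}{d-1}\right)^{d-1}.$$

Let $\theta=(d-1)/(2et)$. For a fixed rule $p$, any two vectors $w$ with $\mathrm{dis}(p,w)\le\theta/(2\pi)$ are at angle at most $\theta$. They therefore lie in a cap of angular radius $\theta$, whose uniform measure is at most $\frac12\sin^{d-1}\theta\le\frac12\theta^{d-1}$. A union bound shows that $\mathrm{dis}(p_{t+1},w^\star)\le\theta/(2\pi)$ with probability at most $2^{-(d-1)}\le1/2$. Thus
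$$\mathbb E\,\mathrm{dis}(p_{t+1},w^\star)\ge\frac{d-1}{8\pi et}.$$
Summing over $d\le t<T$ and applying (1) completes the proof. ∎
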